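# Interval-Based Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

A seller prices a stream of products whose values are an unknown linear function of $d$ adversarially chosen features. Two linear programs give the interval of values consistent with past sales. Cohen, Lobel, and Paes Leme showed that pricing at the midpoint of this interval has regret exponential in $d$, and later algorithms rely on ellipsoids, centroids, or volumes. We ask how well a seller can do from the interval alone. Every deterministic policy of this kind has exponential regret. A uniformly random price in the interval, however, has regret $O(d^{3/2}\ln T)$ over $T$ periods, which beats the ellipsoid algorithm. A random markup over the lower endpoint does better still, and it is optimal among all interval-based policies in two regimes. Their minimax regret is $\Theta(d^{3/2}\ln\ln T)$ for $d^3\le T\le \exp(\sqrt d/\ln d)$, and $\Theta(d^2\ln\ln T)$ for $T\ge \exp(d^9)$. We also show that random prices tolerate valuation noise of order $\sqrt d$ times the level allowed by shallow ellipsoid cuts.

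*Key words:* online learning, contextual search, randomized pricing, partial coloring, revenue management

## 1. Introduction

A seller who learns feature values from accepted and rejected offers can summarize its knowledge of a new product by two numbers. One is the highest price that is certain to be accepted. The other is the highest price that might be accepted. Is this interval enough to price well?

The question arises from the first algorithm of Cohen et al. (2020). PolytopePricing keeps the polytope of all parameters consistent with the past, computes the interval, and explores at its midpoint. Its regret is exponential in the dimension $d$. The remedy in that paper, EllipsoidPricing, keeps the midpoint and replaces the polytope, and it has regret $O(d^2\ln T)$. We keep the polytope and replace the midpoint. An *interval policy* is any policy that sees the intervals and the sale outcomes, but not the features.

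Our first algorithm draws its explore price uniformly from the interval. Theorem 1 shows that it faces only $O(d^{3/2}\ln(1/\epsilon))$ intervals longer than $\epsilon$, in expectation. EllipsoidPricing can be forced to explore $d^2\ln(1/\epsilon)$ times. Thus one random number per period takes the polytope algorithm from exponentially worse than the ellipsoid algorithm to better by a factor $\sqrt d$.

The usual volume argument gives only $d^2$ here, because a convex body can have most of its volume in a slab of relative width $1/d$. We instead enclose the polytope in an ellipsoid that is centered at the unknown parameter and exists only in the analysis. A dimension-free martingale inequality shows that this ellipsoid can be shrunk $\sqrt d$ times faster than in the ellipsoid method, even when the features adapt to past prices.

Uniform prices are rejected too often. Our second algorithm, MarkupPricing, adds to the lower endpoint a random markup that becomes more cautious as the interval shortens. Theorem 2 bounds its regret, and Theorems 3 and 4 give matching lower bounds. Together they show that, for large $d$, the minimax regret of interval policies is

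$$
\Theta(d^{3/2}\ln\ln T)\ \text{ if } d^3\le T\le e^{\sqrt d/\ln d},
\qquad\qquad
\Theta(d^{2}\ln\ln T)\ \text{ if } T\ge e^{d^9}.
$$

The same algorithm attains both rates. Randomization is necessary, since Theorem 3 also extends the exponential lower bound from the midpoint to every deterministic interval policy.

Policies that use the full geometry can attain $O(d\ln\ln T+d\ln d)$ (Liu et al. 2021), and we do not improve that bound. Our results determine what the geometry is worth. It saves a factor $\sqrt d$, up to a logarithm, at moderate horizons and a factor $d$ at long ones. It is not needed for the optimal dependence on $T$. To our knowledge, no interval policy was previously known to have regret polynomial in $d$ and $\ln T$.

## 2. Related Literature

We draw on work in contextual pricing, random tessellations, and martingale concentration.

**Pricing with features.** Kleinberg and Leighton (2003) found the rate $\ln\ln T$ in one dimension, and the idea of pricing more cautiously on shorter intervals is theirs. After Cohen et al. (2020), Lobel et al. (2018) obtained $O(d\ln(dT))$ using centroids, and Paes Leme and Schneider (2018) obtained $O(d^4\ln\ln T)$ using intrinsic volumes. The latter paper also shows that the midpoint is exponentially bad under the symmetric loss. Liu et al. (2021) price at a quantile of an inflated uncertainty set. We borrow their potential function in Section 5, although our algorithm never evaluates it.

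Random prices appear in Cosson et al. (2026a) for bilateral trade with one-bit feedback, where the resulting bounds are exponential in $d$. Cosson et al. (2026b) randomize around a maintained estimate and scale matrix, and obtain $O(\sqrt d)$ for the symmetric loss and for gain from trade.

**Random tessellations.** Hyperplanes with random normals or offsets are central to one-bit sensing (Plan and Vershynin 2014, Dirksen and Mendelson 2021). Kabluchko (2023) showed that the zero cell of an isotropic Poisson hyperplane tessellation has about $\sqrt{2\pi/3}\,d^{3/2}$ facets on average. This is the closest earlier appearance of our exponent. In these works the normals are independent, whereas ours are chosen by an adaptive adversary.

**Techniques.** Lemma 2 combines the method of mixtures (see Abbasi-Yadkori et al. 2011), a PAC-Bayesian change of measure (Catoni 2007), and the Gaussian shift behind the dual Sudakov inequality (Ledoux and Talagrand 1991). Its auxiliary Gaussian process resembles stochastic localization (Eldan 2013). Goranci et al. (2026) handle a similar difficulty, an adaptively changing normalization, in spectral sparsification. Our first lower bound uses the partial coloring lemma of Lovett and Meka (2015).

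## 3. Model

We use the model of Cohen et al. (2020). An unknown vector $\theta$ lies in a known polytope $K_1\subset\mathbb R^d$, which is contained in the ball of radius $R$. In period $t=1,\dots,T$, nature picks features $x_t$ with $\|x_t\|\le1$, the seller posts $p_t$, and a sale occurs if $p_t\le v_t=\theta'x_t$. The set $K_{t+1}$ is obtained from $K_t$ by adding the constraint $\hat\theta'x_t\ge p_t$ after a sale, and $\hat\theta'x_t\le p_t$ after a rejection. Let

$$
\underline b_t=\min_{\hat\theta\in K_t}\hat\theta'x_t,\qquad \bar b_t=\max_{\hat\theta\in K_t}\hat\theta'x_t,\qquad w_t=\bar b_t-\underline b_t .
$$

An **interval policy** chooses $p_t$, possibly at random, from the current and past intervals $[\underline b_i,\bar b_i]$ and the past prices and outcomes. It may know $d$, $T$, $R$, and $K_1$. Its regret is

$$
\mathbb E\sum_{t=1}^T\big[v_t-p_tI\{p_t\le v_t\}\big],
$$

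in the worst case over $K_1$, $\theta$, and nature's policy. Nature may use the entire past, but it picks $x_t$ before $p_t$ is drawn.

When $w_t>0$, we measure the price and the value relative to the interval:

$$
s_t=\frac{p_t-\underline b_t}{w_t},\qquad U_t=\frac{\theta'x_t-\underline b_t}{w_t}\in[0,1].
$$

A sale occurs exactly when $s_t\le U_t$. Throughout, $d\ge2$, $T\ge16$, and $\|y\|_V^2=y'Vy$. All unspecified constants are absolute.

## 4. A First Repair: Uniform Prices

The algorithm **UniformPricing** has a parameter $\epsilon$. If $w_t\le\epsilon$, it exploits by posting $\underline b_t$. Otherwise it explores by drawing $p_t$ uniformly from $[\underline b_t,\bar b_t]$.

**Theorem 1.** *For $0<\epsilon\le R$, UniformPricing explores in $O(d^{3/2}\ln(2R/\epsilon))$ periods in expectation. With $\epsilon=R\min\{1,d^{3/2}/T\}$, its regret is $O(Rd^{3/2}\ln(2+T/d^{3/2}))$.*

For comparison, an update of EllipsoidPricing retains at least a fraction $d/(d+1)\ge e^{-1/d}$ of the volume. Starting from the ball of radius $R$, nature therefore forces at least $d^2\ln(2R/\epsilon)$ explore steps by always presenting the longest axis.

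### 4.1. Regret Analysis for UniformPricing

We prove a more general statement, which we will reuse in Section 5. It bounds how often any policy can spread its price around the true value while the interval is long.

**Lemma 1.** *Fix $\tau\in[d^{-1/2},1]$ and $\epsilon\in(0,R]$. Let $\pi_t\in[0,1]$ be determined by $\theta$ and the history up to and including $x_t$, with $\pi_t=0$ unless $w_t>\epsilon$. Suppose that, when $\pi_t>0$, the conditional law of $s_t$ is at least $\pi_t/\tau$ times Lebesgue measure on $[0,1]\cap[U_t-\tau/2,U_t+\tau/2]$. Then*

$$
\mathbb E\sum_t\pi_t=O\big((\tau d^{3/2}+d\ln^2d)\ln(2R/\epsilon)\big).
$$

The proof is in Section 4.3.

*Proof of Theorem 1.* Apply Lemma 1 with $\tau=1$ and $\pi_t=I\{w_t>\epsilon\}$. An explore period loses at most $2R$, and an exploit period loses at most $\epsilon$. □

### 4.2. A Tool from Probability

Let $0<\tau\le1$ and $n\tau^2\ge8$, and put $\eta_0=(\tau/n)^{1/3}\le\tau/2$. Consider a filtration $(\mathcal F_i)$ and $n$ steps. At step $i$, a matrix $V_i$ and a vector $z_i$ are $\mathcal F_{i-1}$-measurable, with

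$$
0\prec V_1\preceq\dots\preceq V_n,\qquad \|z_i\|_{V_i^{-1}}\le1 .
$$

The offset $q_i$ is $\mathcal F_i$-measurable, and it is uniform on $[-\tau,\tau]$ given $\mathcal F_{i-1}$. Step $i$ *eliminates* a vector $y$ if

$$
\eta_0<q_i<z_i'y-\eta_0\qquad\text{or}\qquad z_i'y+\eta_0<q_i<-\eta_0 .
$$

The margin $\eta_0$ will be used only for noisy valuations. Define

$$
S=\sup\Big\{\sum_{i\le k}(z_i'y)^2:\ k\le n,\ \ \|y\|_{V_k}\le1,\ \ \text{no step } i\le k \text{ eliminates } y\Big\}.
$$

**Lemma 2.** *In every dimension, $\mathbb E S\le C_0\big((n\tau^2)^{1/3}+\ln^2n\big)$.*

To see where the cube root comes from, take $\tau=1$. At resolution $\eta$, a unit vector carries about $\eta^{-2}$ bits. A step with $|z_i'y|\approx\eta$ eliminates $y$ with probability about $\eta$, so a survivor has at most about $\eta^{-3}$ such steps. They contribute at most $\min\{1/\eta,n\eta^2\}\le n^{1/3}$. The proof must make this precise although the norm itself depends on the past offsets.

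*Proof.* Write $u_i=z_i'y$. For the pairs $(k,y)$ in the supremum, $|u_i|\le1$ for $i\le k$. Let $\eta_j=2^j\eta_0$ and $N_j(k,y)=\#\{i\le k:|u_i|\ge4\eta_j\}$. Then

$$
\sum_{i\le k}u_i^2\le16n\eta_0^2+64\sum_{j\ge0:\ \eta_j\le1/4}\eta_j^2N_j(k,y).\tag{1}
$$

Since $\eta_0\ge n^{-1/2}$, the last sum has $O(\ln n)$ terms.

Fix $j$, and set $\eta=\eta_j$, $\ell=\min\{\eta,\tau/2\}$, $\beta=\ell/(2\tau)$, and $\sigma^2=\eta^2/(6(j+1))$. Define

$$
\psi(v,q)=I\{|v|\ge4\eta\}\Big(\frac\beta2-I\{\ell<q\operatorname{sign}(v)<2\ell\}\Big).
$$

For $q$ uniform on $[-\tau,\tau]$ and every $v$, we have $\mathbb E e^{\psi(v,q)}\le1$, because $e^{\beta/2}(1-\beta(1-1/e))\le1$.

Let $D_1=V_1$ and $D_i=V_i-V_{i-1}$ for $i\ge2$. Take independent standard Gaussian vectors $G_1,\dots,G_n$, independent of everything else, and put

$$
\xi_i=\sigma z_i'V_i^{-1}\sum_{l\le i}D_l^{1/2}G_l,\qquad M_k=\mathbb E_G\exp\Big(\sum_{i\le k}\psi(\xi_i,q_i)\Big).
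$$

For fixed $G$, the variable $\xi_i$ is $\mathcal F_{i-1}$-measurable. Hence $M_k$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $M^*=\max_kM_k$ satisfies $\Pr(M^*\ge e^x)\le e^{-x}$, so $\mathbb E\ln M^*\le1$.

Now fix a realization of the $n$ steps and a pair $(k,y)$ as in the supremum. As a function of $G$, each $\xi_i$ is a centered Gaussian with variance $\sigma^2z_i'V_i^{-1}z_i\le\sigma^2$. Shift $G_l$ by $D_l^{1/2}y/\sigma$ for every $l\le k$. This adds exactly $u_i$ to $\xi_i$, for all $i\le k$ at once. The shifted law has relative entropy $\|y\|_{V_k}^2/(2\sigma^2)$ with respect to the original one. The Donsker–Varadhan inequality $\mathbb E_{\tilde P}X\le\ln\mathbb E_Pe^X+\mathrm{KL}(\tilde P\|P)$ gives

$$
\sum_{i\le k}\mathbb E_G\,\psi(u_i+\xi_i,q_i)\le\ln M^*+\frac{3(j+1)}{\eta^2}.\tag{2}
$$

We bound the left side from below. If $|u_i|\ge4\eta$, then $|u_i+\xi_i|\ge4\eta$ with probability at least $1/2$. The negative term of $\psi$ can occur only when $\ell<|q_i|<2\ell$. In that case $u_i\operatorname{sign}(q_i)<3\eta$, since $y$ is not eliminated. The negative term therefore requires $\xi_i\operatorname{sign}(q_i)>\eta$, which has probability at most $e^{-3(j+1)}$. With $Z=\#\{i\le n:\ell<|q_i|<2\ell\}$, Eq. (2) yields

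$$
\frac\beta4N_j(k,y)\le\ln M^*+\frac{3(j+1)}{\eta^2}+e^{-3(j+1)}Z .
$$

The right side does not depend on $(k,y)$. Using $\mathbb EZ=2\beta n$ and $1/\beta\le2\tau/\eta+4$, we get

$$
\mathbb E\sup_{k,y}\eta_j^2N_j\le16(j+1)\Big(\frac{2\tau}{2^j\eta_0}+4\Big)+8n\eta_0^2\,4^je^{-3(j+1)} .
$$

Substituting into Eq. (1) gives $\mathbb ES=O(n\eta_0^2+\tau/\eta_0+\ln^2n)$. The first two terms both equal $(n\tau^2)^{1/3}$. □

### 4.3. Back to the Explore Periods

*Proof of Lemma 1.* We may generate $s_t$ as follows. With probability $\pi_t$, call the period a *probe* and draw $q$ uniformly from $[-\tau,\tau]$. If $U_t+q/2\in[0,1]$, set $s_t=U_t+q/2$. In all other cases, draw $s_t$ from the normalized remainder of its law, which is a nonnegative measure by hypothesis. We must bound the expected number of probes.

After a probe, every $y\in K_{t+1}-\theta$ satisfies

$$
x_t'y\le qw_t/2\ \text{ if } q>0,\qquad x_t'y\ge qw_t/2\ \text{ if } q<0.\tag{3}
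$$

Indeed, if $U_t+q/2\in[0,1]$, this is the new constraint. Otherwise it already held on $K_t-\theta$.

Let $n=\lceil C_1(\tau d^{3/2}+d\ln^2d)\rceil$ and $\alpha=5d/n$. For a large enough $C_1$, we have $n\tau^2\ge8$, $\alpha\le1$, and

$$
\alpha C_0\big((n\tau^2)^{1/3}+\ln^2n\big)\le1/4 .
$$

Group the probes into consecutive *phases* of $n$ probes each. Between phases we maintain a matrix $V\succ0$ such that

$$
\|y\|_V\le1/2\ \text{ on } K_t-\theta,\qquad \operatorname{tr}V\le7d/\epsilon^2.\tag{4}
$$

Initially $V=I/(16R^2)$. Within a phase, put $V_1=V$. If the $i$-th probe has features $x$ and offset $q_i$, put

$$
\rho_i=\|x\|_{V_i^{-1}},\qquad z_i=x/\rho_i,\qquad V_{i+1}=V_i+\alpha z_iz_i' .
$$

If the horizon ends during a phase, complete the phase with $z_i=0$ and fresh offsets. Call the phase *good* if $\alpha S\le1/2$. By Lemma 2 and Markov's inequality, each phase is good with conditional probability at least $1/2$.

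We claim that in a good phase, the current set $K_t-\theta$ lies in the unit ball of $V_i$ after $i-1$ probes. This holds for $i=1$. Suppose that it holds up to index $i$. Then the width at each probe $l\le i$ is at most $2\rho_l$. By Eq. (3), a vector $y$ that remains in the set after probe $i$ is not eliminated by any of the steps $1,\dots,i$. It also satisfies $\|y\|_{V_i}\le1$. Hence

$$
\|y\|_{V_{i+1}}^2=\|y\|_V^2+\alpha\sum_{l\le i}(z_l'y)^2\le\tfrac14+\alpha S<1,
$$

which proves the claim.

After a good phase with $n$ actual probes, replace $V$ by $V_{n+1}/4$. After any other phase, keep $V$. The claim preserves the first part of Eq. (4). It also gives $\rho_i>\epsilon/2$, so $\|z_i\|\le2/\epsilon$. The new trace is thus at most $(7d+20d)/(4\epsilon^2)\le7d/\epsilon^2$.

Each replacement multiplies $\det V$ by $(1+\alpha)^n4^{-d}\ge e^{5d/2}4^{-d}\ge e^d$. On the other hand, Eq. (4) implies $\det V\le(7/\epsilon^2)^d$. There are therefore at most $L=\ln(112R^2/\epsilon^2)$ replacements, and at most $L+1$ good phases. The expected number of phases is at most $2(L+1)$, and the expected number of probes is at most $2n(L+1)$. □

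## 5. Markup Pricing

A rejection may cost $R$, while a sale costs at most $w_t$. The seller should therefore favor low prices, but not so strongly that it stops learning. We let the probability of pricing above the whole interval be proportional to $w_t/R$.

The algorithm **MarkupPricing** posts $\underline b_t$ if $w_t\le R/T$. Otherwise it computes

$$
\gamma_t=1+\ln(2R/w_t),\qquad \nu_t=\big(e^{\gamma_t/(2d)}-1\big)^{-1},
$$

and posts $\underline b_t+s_tw_t$, where the markup $s_t\ge0$ has the tail

$$
\Pr(s_t>u)=Q_t(u):=(1+u/\nu_t)^{-2d}.
$$

When $\gamma_t$ is much smaller than $d$, this is nearly an exponential distribution with mean $1/\gamma_t$.

**Theorem 2.** *The regret of MarkupPricing is $O(Rd^2\ln\ln T)$ for every $T$. If $\ln T\le\sqrt d/\ln d$, it is $O(Rd^{3/2}\ln\ln T)$.*

### 5.1. Regret Analysis for MarkupPricing

For $\Gamma=1,2,4,\dots$, let *class $\Gamma$* consist of the periods with $w_t>R/T$ and $\Gamma\le\gamma_t<2\Gamma$. Let $A_\Gamma=\mathbb E\sum_{t\in\text{class }\Gamma}Q_t(U_t)$, which is the expected number of rejections in the class.

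**Lemma 3.** *The following bounds hold.*

*(a) If $\Gamma\le\sqrt d$, then $A_\Gamma=O(d^{3/2}+\Gamma d\ln^2d)$.*

*(b) If $\Gamma>\sqrt d$, then $A_\Gamma=O(d^2+\Gamma d)$.*

*(c) If $\Gamma\ge16d\ln(50d)$, then $A_\Gamma=O(d^2)$.*

*Proof of Theorem 2.* The periods with $w_t\le R/T$ lose at most $R$ in total. In any other period, $w_t=2eR\,Q_t(1)\le2eR\,Q_t(U_t)$. The expected loss is thus at most $RQ_t(U_t)+w_t\le7RQ_t(U_t)$. Hence the regret is at most $R+7R\sum_\Gamma A_\Gamma$. Since $\Gamma\le1+\ln(2T)$, there are $O(\ln\ln T)$ classes.

Every class contributes $O(d^2)$, apart from the terms $\Gamma d$ for $\Gamma<16d\ln(50d)$. These sum to $O(d\min\{\ln T,d\ln d\})$. This is $O(d^2\ln\ln T)$, as one sees by treating $\ln T\le d$ and $\ln T>d$ separately. The first bound follows.

For the second bound we may assume that $d$ is large, so that every class falls under part (a). The sum is then $O(d^{3/2}\ln\ln T+d\ln^2d\,\ln T)$. The assumption on $T$ gives $\ln T/\ln\ln T=O(\sqrt d/\ln^2d)$, so the first term dominates. □

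### 5.2. Counting Rejections

*Proof of Lemma 3.* We drop the index $t$. The hazard rate of $s$ at $u$ is $2d/(u+\nu)$. Since $\nu\le2d/\gamma$, this rate is at least $\min\{\gamma,d\}/2$ on $[0,2]$. If $\gamma\le2d$, then $\nu\ge d/\gamma$, and the rate is at most $2\gamma$ everywhere.

(a) Let $\tau=1/\Gamma$. For $u\in[0,1]$ within $\tau/2$ of $U$, we have $Q(u)\ge e^{-2}Q(U)$. The density of $s$ at $u$ is therefore at least $\Gamma Q(U)/(2e^2)$. Apply Lemma 1 with $\epsilon=Re^{-2\Gamma}$, taking $\pi_t=Q_t(U_t)/(2e^2)$ in the class and $\pi_t=0$ outside it.

For (b) and (c), we use the potential $\ln\operatorname{Vol}(K_t+rB)$ of Liu et al. (2021). Here $B$ is the unit ball and $r=Re^{-4\Gamma}/(8d)$. The potential never increases, and its total decrease is at most $d\ln(1+R/r)=O(d\Gamma)$.

Fix a period of the class, and let $D$ be the decrease in that period. Let $F(u)$ be the fraction of $K_t+rB$ on which $\hat\theta'x\le\underline b+uw$. By the Brunn–Minkowski inequality, $F^{1/d}$ is concave on $[0,\infty)$. Comparing the body with a double cone over its largest section shows that $F$ is $d$-Lipschitz. Put $\Delta=dr/w\le e^{-\gamma}/8$. Then $F(0)\le\Delta$, $F(1)\ge1-\Delta$, and

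$$
D\ge-\ln(F(s)+\Delta)\ \text{ after a rejection},\qquad D\ge F(s)-\Delta\ \text{ after a sale}.\tag{5}
$$

(b) Let $u^*\in[0,1]$ be the median of $F$, and let $u=\min\{U,u^*\}$. Suppose that $u<s\le u+1/(4d)$. Then $F(s)\le3/4$. If a sale occurs, then $u=u^*$ and $F(s)\ge1/2$. In both cases Eq. (5) gives $D\ge1/8$. By the bound on the hazard rate, this event has probability at least $Q(U)\min\{\gamma/d,1\}/16$. Summing over the class gives $A_\Gamma\min\{\Gamma/d,1\}=O(d\Gamma)$.

(c) It suffices to show that $\mathbb ED\ge Q(U)\gamma/(64d)$. Let $\zeta=\nu^{1/4}$. In this range $e^{-\gamma/(2d)}\le\nu\le e^{-\gamma/(4d)}$, so

$$
\zeta\le e^{-\gamma/(16d)}\le\frac1{50d},\qquad \Delta\le\frac\zeta2\Big(\frac\nu3\Big)^d .
$$

Let $\bar U=2U+\nu$, so that $Q(\bar U)=4^{-d}Q(U)$.

Suppose first that $F(\bar U)\le\zeta$. With probability at least $Q(U)/2$ we have $U<s\le\bar U$. Then $D\ge\ln(1/(2\zeta))\ge\gamma/(32d)$, as required.

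Suppose next that $F(\bar U)>\zeta$. The Lipschitz bound gives $d\bar U\ge\zeta-\Delta$, so $U\ge\zeta/(4d)\ge3\nu$ and $\bar U\le3U$. With probability at least $4^{-d}/2$ we have $\nu<s\le3\nu$, which is a sale. By concavity, $F(s)\ge\zeta(\nu/(3U))^d\ge2\Delta$. Thus $\mathbb ED\ge(\zeta/4)(\nu/(12U))^d$. Since $Q(U)\le(\nu/U)^{2d}$,

$$
\frac{\mathbb ED}{Q(U)}\ge\frac\zeta4\Big(\frac U{12\nu}\Big)^d\ge\frac\zeta4\,\zeta^{-2d}\ge\frac1{4\zeta}\ge\frac\gamma{64d}.\qquad\square
$$

## 6. The Limits of Interval Policies

Both bounds of Theorem 2 are sharp. In this section, $d$ is larger than an absolute constant.

**Theorem 3.** *There is a polytope $K_1$ for which the following hold, with an absolute constant $c>0$.*

*(a) Every deterministic interval policy has regret $\Omega(R\min\{T,e^{cd}\})$.*

*(b) If $T\ge d^3$, every interval policy has regret $\Omega(Rd^{3/2}\ln\min\{\ln T,d\})$.*

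*(c) If $T\ge d^3$ and $\epsilon\le cR$, every interval policy can be made to face $\Omega(d^{3/2}\min\{\ln(R/\epsilon),d\})$ intervals longer than $\epsilon$, in expectation.*

Part (c) shows that the count in Theorem 1 is optimal for $e^{-d}\le\epsilon/R\le c$.

**Theorem 4.** *If $T\ge\exp(d^9)$, there is a polytope $K_1$, depending on $T$, for which every interval policy has regret $\Omega(Rd^2\ln\ln T)$.*

The proofs are in the Appendix. In both, nature shows the seller the same interval repeatedly and moves the value within it. In Theorem 3, nature can place the value anywhere in the middle third until order $d$ prices have landed within relative distance $1/\sqrt d$ of it. In Theorem 4, the value lies very near the lower endpoint. A nearly curved boundary keeps accepted prices from raising that endpoint, and each rejection uses up only a small part of one coordinate's range, on a logarithmic scale.

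## 7. Noisy Valuations

Suppose now that $v_t$ is arbitrary subject to $|v_t-\theta'x_t|\le\delta$. Following ShallowPricing (Cohen et al. 2020), relax every cut by $\delta$ and use the exploit price $\underline b_t-\delta$. Then $\theta$ stays in $K_t$, and every exploit price is accepted. ShallowPricing requires $\epsilon\ge4d\delta$. Uniform prices need only $\epsilon\ge C\sqrt d\,\delta$.

**Proposition 1.** *There is a constant $C$ such that, if $C\sqrt d\,\delta\le\epsilon\le R$, this version of UniformPricing explores in $O(d^{3/2}\ln(2R/\epsilon))$ periods in expectation. Its regret is $O(Rd^{3/2}\ln(2R/\epsilon)+\epsilon T)$.*

*Proof.* Follow the proof of Lemma 1 with $\tau=1$. There $\eta_0=n^{-1/3}=\Omega(d^{-1/2})$, so we may choose $C$ such that $\delta\le\eta_0\epsilon/2$. If $|q|>\eta_0$, the price $\theta'x_t+qw_t/2$ is farther than $\delta$ from $\theta'x_t$, and the noise cannot change the outcome. Hence Eq. (3) holds with slack $\delta$. In the induction, $\delta/\rho_i\le2\delta/\epsilon\le\eta_0$. The remaining vectors are therefore still not eliminated, and the rest of the proof is unchanged. An exploit period loses at most $\epsilon+2\delta$. □

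The factor $\sqrt d$ is necessary up to a logarithm, by the construction that Du et al. (2020) use for misspecified linear models. Let $K_1$ contain the ball of radius $2\epsilon$, and let $\theta=0$ and $v_t=0$. Present $N$ unit vectors whose pairwise inner products are $O(\sqrt{\ln N/d})$ in absolute value. If $\epsilon\le c\delta\sqrt{d/\ln N}$, then $2\epsilon x_t\in K_t$ whatever the prices, so all $N$ intervals are longer than $\epsilon$.

## 8. Conclusions and Future Directions

The interval computed by PolytopePricing is enough for doubly logarithmic regret, provided that the price is random. The best dependence on the dimension is $d^{3/2}$ at moderate horizons and $d^2$ at long ones.

We have not determined the rate for $\exp(\sqrt d/\ln d)<T<\exp(d^9)$, where the transition takes place. Our lower bounds also use adaptive features and specially designed polytopes. It is open whether the long-horizon rate is still $d^2\ln\ln T$ when $K_1$ is a box, or when the features are i.i.d.

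## Appendix

### A.1. Hiding the Features

By scaling, we take $R=4$. Let $m=\lfloor(d-2)/3\rfloor$ and $\Sigma=\{g\in\mathbb R^m:g\ge0,\ \sum_ig_i\le1\}$. In both constructions, the first coordinate equals $1$ throughout $K_1$, unused coordinates equal $0$, and $\theta=(1,0,\dots,0)$.

Let $f$ be a linear form in the other coordinates, with range $[l,u]$ on $K_t$. Its *position* is $U=-l/(u-l)$. To *offer $f$ at width $\omega$* means to present

$$
x_t=\Big(\frac14+\omega U,\ \frac{\omega f}{u-l}\Big).
$$

This vector has norm at most $1$ if $\omega\le1/4$ and $\omega\|f\|\le(u-l)/2$. The seller sees the interval $[1/4,1/4+\omega]$ whatever $f$ is, and the value is $1/4+\omega U$. A rejection costs at least $1/4$, and a sale costs $\omega(U-s_t)$. When nature stops, it presents $x_t=0$. No period has negative regret.

Except in Theorem 3(a), nature's random strategy will not depend on the seller's policy. We may therefore condition on the seller's random seed, so that $s_t$ is determined by the past.

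### A.2. Proof of Theorem 3

We use the partial coloring lemma of Lovett and Meka (2015), with its tolerance sent to zero by compactness:

> *Let $z^0\in[-1,1]^n$, let $a_j\in\mathbb R^n$ be finitely many vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then some $z\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|a_j'(z-z^0)|\le c_j\|a_j\|$ for all $j$.*

**Lemma 4.** *Let $m\ge128$. Let $P$ be cut from $[-1,2]^{2m}$ by half-spaces that contain $0$ and whose boundaries lie at distances $r_j$ from $0$. Suppose that $\sum_je^{-r_j^2/144}\le m/128$. Then for every $U\in[1/3,2/3]$ there is a unit vector $a$ such that the form $a'y$ has position $U$ on $P$ and a range of length at least $\sqrt{m/6}$.*

*Proof.* Work in the first $m$ coordinates, and identify $[-1,2]^m$ affinely with $[-1,1]^m$. Starting at $y=0$, apply the partial coloring lemma to the restricted unit normals with $c_j=r_j/3$, and to the all-ones vector with threshold $0$. If more than $m/4$ coordinates are not yet at an endpoint, apply it again to those coordinates. Both applications are allowed, since $1+m/128\le m/64$. Each moves the $j$-th form by at most $r_j/2$.

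We obtain $y^1\in P$ whose coordinates sum to zero, with at least $3m/4$ of them in $\{-1,2\}$. At most $2m/3$ can equal $-1$. Hence the set $J$ of coordinates equal to $2$ has size at least $m/12$. Let $a^1$ be the normalized indicator of $J$. On $P$, the corresponding form has maximum $2\sqrt{|J|}\ge\sqrt{m/3}$ and minimum at least $-\sqrt{|J|}$. Its position is thus at most $1/3$, and that of $-a^1$ is at least $2/3$.

Construct $y^2$ and $a^2$ in the same way in the last $m$ coordinates. Consider the path $a^1\cos\phi+a^2\sin\phi$ for $\phi\in[0,\pi]$. The points $0$, $y^1$, and $y^2$ show that the range has length at least $\sqrt{m/6}$ along the path. The position is continuous in $\phi$, so it takes the value $U$. □

We now take

$$
K_1=\Big\{(1,h,g,y):\ 0\le h\le1,\ \ g\in\Sigma,\ \ y\in\frac h{\sqrt m}[-1,2]^{2m}\Big\}.
$$

Call $H=\max_{K_t}h$ the *height*. A *steering period* offers a form in $y$ at width $\omega=H/100$. It does not change the height. All other periods will offer forms in $(h,g)$. The projection of $K_t$ on $y$ is therefore the box $(H/\sqrt m)[-1,2]^{2m}$, cut by the steering constraints.

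Nature takes its steering forms from Lemma 4, rescaled. A steering period $i$ at height $H_i$ then cuts at distance at least $|s_i-U_i|H_i/\sqrt6$ from $0$. Consequently, nature can steer to any position in $[1/3,2/3]$ as long as the *load*

$$
\Psi=\sum_{\text{past steering periods } i}\exp\Big(-\frac m{864}\,(s_i-U_i)^2\,\frac{H_i^2}{H^2}\Big)
$$

is at most $m/128$.

*Proof of Theorem 3(a).* Keep $H=1$. Nature can predict $s_t$. It chooses $U_t=1/3$ if $s_t\ge1/2$, and $U_t=2/3$ otherwise. Each period costs at least $1/600$ and adds at most $\exp(-m/(36\cdot864))$ to the load. □

Against a randomized seller, nature reduces the load by lowering the height. An *attempt* at height $H$ uses a fresh coordinate $g_j$. Nature draws $U$ uniformly from $[1/5,1/3]$ and sets

$$
f=h-\frac{HU}{1-U}\,g_j .
$$

The range of $f$ is $[-HU/(1-U),H]$. We rescale it to $[0,1]$, so that $\theta$ sits at $U$. The attempt has two parts. In both, the width is $H/100$ and a fresh fair sign is drawn in every period.

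1. Offer $\pm f$ until a cut lands at some point $\chi\in[0.1,0.9]$ of the rescaled range.
2. Offer $\pm g_j$ until $g_j\le0.1$ on $K_t$.

The attempt *succeeds* if $\chi\ge1/2$. For the analysis, we let the seller continue with midpoint prices after period $T$, so that every attempt ends.

**Lemma 5.** *Given the past, an attempt succeeds with probability at least $1/2$. The new height $H'$ satisfies $\mathbb E\ln(H/H')\le4$, and $H'\le0.95H$ after a success. Every period of the attempt has conditional expected regret at least $H/1000$.*

*Proof.* Every cut before $\chi$ lies outside $[0.1,0.9]$, so its outcome does not depend on $U$. Hence $\chi$ is independent of $U$. Reversing all signs reflects every cut about $1/2$ and leaves the seller's observations before $\chi$ unchanged. Thus $\chi$ is symmetric about $1/2$. After a success we have $f\le0.9H$ and $g_j\le0.1$, so $h\le0.95H$.

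Take a point with $h=H$, $g_j=0$, and $y=0$ that is feasible before the attempt. Move it toward $\theta$ until $h=|\chi-U|H$. Its rescaled $f$-value is then $U+(1-U)|\chi-U|$. This lies in $[U,\chi]$ if $\chi>U$, and in $[U,0.9]$ otherwise. The point therefore survives the attempt, and $\mathbb E\ln(H/H')\le\mathbb E\ln(1/|\chi-U|)\le1+\ln15<4$.

Finally, the current position of $f$, or of $g_j$, is always below $0.4$. The random sign gives two equally likely values that differ by at least $0.2\,\omega$. Any price then loses at least $0.1\,\omega$ on average. □

*Proof of Theorem 3(b).* Nature plays stages $k=1,\dots,\kappa$, where $\kappa=\lfloor\min\{\ln T,\sqrt m\}/420\rfloor$. Between stages it makes attempts until one succeeds. It stops if it runs out of coordinates $g_j$. Let $H^{(k)}$ be the height in stage $k$, and let $\lambda_k=420k\le\sqrt m$.

In each period of stage $k$, nature steers to a fresh random position $U_t$ with density proportional to $e^{\lambda_ku}$ on $[1/3,2/3]$. Let $\bar s_t$ be $s_t$ clipped to $[1/2,2/3]$, and give the period the weight

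$$
\mu_t=e^{\lambda_k(\bar s_t-2/3)}\in[e^{-\lambda_k/6},1].
$$

The stage is *completed* when its total weight reaches $B_k=c_1m^{3/2}/\lambda_k$. It is *aborted* if the load exceeds $m/128$ first. The small constant $c_1$ is chosen below, and $B_k\ge1$ for large $d$.

*The load.* On its support, the density of $U_t$ is at most $2\lambda_k\mu_te^{\lambda_k|u-s_t|}$. Since $\lambda_k\le\sqrt m$, a Gaussian integral gives, for every $b\ge1$,

$$
\mathbb E\Big[\exp\Big(-\frac{mb^2}{864}(s_t-U_t)^2\Big)\Bigm|\text{past}\Big]\le\frac{C\lambda_k\mu_t}{b\sqrt m}.
$$

We have $H^{(k)}\le0.95^{k-i}H^{(i)}$ for $i\le k$, so we apply this bound to stage $i$ with $b=0.95^{i-k}$. That stage has total weight at most $2B_i$. The expected load at the end of stage $k$ is thus at most $\sum_{i\le k}2Cc_1m\,0.95^{k-i}\le40Cc_1m$. Choose $c_1$ so that, by Markov's inequality, stage $k$ is aborted with probability at most $1/8$.

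*The height.* By Lemma 5, the expected number of attempts before stage $k$ is at most $2k$. Their total expected contribution to $\ln(1/H)$ is at most $8k$. Hence stage $k$ fails to start with probability at most $2k/m\le1/8$. It starts with $H^{(k)}<e^{-64k}$ with probability at most $1/8$. Let $\mathcal E_k$ be the event that stage $k$ is completed and $H^{(k)}\ge e^{-64k}$. Then $\Pr(\mathcal E_k)\ge5/8$.

*The regret.* Consider a steering period of stage $k$. If $s_t\ge1/2$, the price is rejected with probability at least $\mu_t-e^{-\lambda_k/3}\ge\mu_t/2$, so the conditional regret is at least $\mu_t/8$. If $s_t<1/2$, then $\mu_t=e^{-70k}$. In this case $U_t\ge7/12$ with probability at least $1/2$, so the conditional regret is at least $\omega/24$. On $\mathcal E_k$ we have $\omega\ge e^{-70k}$. The conditional regrets of stage $k$ then sum to at least $B_k/24$.

It remains to account for the horizon. On $\mathcal E_k$, every period up to the end of stage $k$ has conditional regret at least $e^{-70k}/24\ge T^{-1/6}/24$. If such a stage ends after period $T$, the first $T$ periods contribute at least $T^{5/6}/24\ge\sum_iB_i/24$, because $T\ge d^3$. In all cases, the conditional regrets of the first $T$ periods sum to at least $\sum_kI\{\mathcal E_k\}B_k/24$. The expectation of this quantity is $\Omega(d^{3/2}\ln\kappa)$. □

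*Proof of Theorem 3(c).* Use the same strategy with $\lambda_k=420$ for all $k$ and $\kappa=\lfloor\min\{\ln(1/\epsilon)/71,\ m/16\}\rfloor$. The proof that $\Pr(\mathcal E_k)\ge5/8$ is unchanged. On $\mathcal E_k$, stage $k$ has at least $B_k=\Omega(d^{3/2})$ periods, and every period up to its end has width at least $e^{-70k}>\epsilon$. Since $T\ge\sum_kB_k$, at least $\sum_kI\{\mathcal E_k\}B_k$ of the first $T$ intervals are longer than $\epsilon$. □

### A.3. Proof of Theorem 4

*Parameters.* Put

$$
k=m/4,\quad r=\lfloor m/100\rfloor,\quad J=\lfloor\tfrac14\log_2\ln T\rfloor,\quad E=Jmr,\quad \eta=\frac1{100kE}.
$$

Nature plays $E=\Theta(d^2\ln\ln T)$ *episodes*. They are arranged in levels $j=J+1,\dots,2J$. Each level devotes $r$ episodes to each of the $m$ coordinates $g_i$. If episode $e$ belongs to level $j$, it uses

$$
\lambda=\lambda_e=(\eta/3)^e,\qquad \sigma=\exp(-2^j),\qquad \omega=\sigma^{6r+1},
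$$

and it lasts at most $N=\lceil1/(\omega\sigma)\rceil$ periods.

We have $(\ln T)^{1/4}\le2^j\le(\ln T)^{1/2}$ and $d\le(\ln T)^{1/9}$. For large $d$, it follows that all episodes fit within $T$ periods and that $\sigma\le\lambda_E^2/4$. In particular, $\sigma\le\eta$ and $\sigma\le2^{-k}$.

*The polytope.* On the unit sphere of $\mathbb R^{m+1}$, a cap of Euclidean radius $\rho\le1$ has normalized measure at most $\rho^m/2$. By the uniform law of large numbers for caps, there is a finite set $\mathcal A$ of unit vectors such that each of these caps contains at most a fraction $\rho^m/2+1/(2T)$ of $\mathcal A$.

Let $P$ be the convex hull of $0$ and the points $(h,y)=(\lambda_e^2,\lambda_ea)$, for $e\le E$ and $a\in\mathcal A$. On $P$ we have $\|y\|^2\le h\le1$. Take $K_1=\{1\}\times P\times\Sigma$. We call the point with $(h,y)=(\lambda_e^2,\lambda_ea)$ and $g=0$ a *contact point* of episode $e$.

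*An episode.* In each period, nature picks $a\in\mathcal A$ whose contact point is still in $K_t$. It draws $U$ with $\Pr(U<u)=(u/\sigma)^k$ on $[0,\sigma]$. It then offers

$$
f=h-2\lambda a'y+Wg_i
$$

at width $\omega$, choosing $W\ge0$ so that the position of $f$ is $U$. The episode ends at the first rejection, or when no contact point is left, or after $N$ periods. A period is *bad* if $U<\sigma^2$ or $|s/U-1|<\eta$. After a bad period, nature stops altogether.

*Feasibility.* We maintain, for each $i$, a number $G_i>0$ such that the point with $(h,y)=0$ and $g=G_ie_i$ is in $K_t$. Initially $G_i=1$. It is multiplied by $\sigma^3$ after each episode devoted to $i$, so $G_i\ge\sigma^{6r}$ at all times.

The minimum of $f$ is $-\lambda^2$ for every $W\ge0$, and it is attained at the contact point. The maximum is continuous in $W$. It is at most $3$ for $W=0$, and it is always at least $WG_i$. Since $\lambda^2/U\ge4$, we can choose $W$ so that the range has length $\lambda^2/U$, which gives position $U$. Then $WG_i\le\lambda^2/U$ and $\|f\|\le3+W\le2\lambda^2/(UG_i)$. The offer is allowed because $\omega\le G_i/4$.

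The price cuts at $f=\lambda^2(s/U-1)$. A sale does not remove any of the maintained points, since $f\ge0$ on them. A rejection in a period that is not bad keeps every point with $f\le\eta\lambda^2$. At $g=\sigma^3G_ie_i$ we have $f\le\sigma^3\lambda^2/U\le\eta\lambda^2$, and $f=0$ at the other maintained points. The invariant is therefore preserved.

Cuts from an earlier episode $e'$ remove no current contact point. Their thresholds have absolute value at least $\eta\lambda_{e'}^2$. At a current contact point, their forms have absolute value at most $3\lambda_{e'}\lambda\le\eta\lambda_{e'}^2$.

*The regret of an episode.* Condition on the start of the episode. Let $p_1$, $p_2$, and $p_3$ be the probabilities that it ends by a rejection, by running out of contact points, and by lasting $N$ periods. Note that $p_1=\mathbb E\sum_t\Pr(U_t<s_t\mid\text{past})$, where the sum is over the periods of the episode.

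At the contact point of $\tilde a$ we have $f=\lambda^2(\|\tilde a-a\|^2-1)$. A sale thus removes only those $\tilde a$ with $\|\tilde a-a\|^2<s/U$. To remove all of $\mathcal A$, the sales with $s_t>0$ must satisfy $\sum_t(s_t/U_t)^{2k}\ge1$. For $0<s\le\sigma$,

$$
\mathbb E\big[(s/U)^{2k}I\{U\ge s\}\big]=\int_s^\sigma\Big(\frac su\Big)^{2k}\frac{ku^{k-1}}{\sigma^k}\,du\le\Big(\frac s\sigma\Big)^k=\Pr(U<s).
$$

For $s>\sigma$ there is no sale. Markov's inequality therefore gives $p_2\le p_1$.

Next, $\Pr(|s/U-1|<\eta)\le3k\eta\Pr(U<s)$ for every $s$, and $\Pr(U<\sigma^2)=\sigma^k$. The episode thus contains a bad period with probability at most

$$
3k\eta+N\sigma^k\le3k\eta+2\sigma\le\frac1{20E}.
$$

It follows that $2p_1+p_3\ge19/20$.

Finally, every period has conditional regret at least $\omega\sigma/8$. If $s\ge\sigma/2$, the price is rejected with probability at least $2^{-k}\ge\sigma$. If $s<\sigma/2$, then $U\ge3\sigma/4$ with probability at least $1/2$. The expected regret of the episode is therefore at least

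$$
\max\{p_1/4,\ p_3/8\}\ge(2p_1+p_3)/16\ge1/20 .
$$

Each episode starts with probability at least $19/20$. The total regret is thus $\Omega(E)=\Omega(d^2\ln\ln T)$. □
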